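\documentclass[12pt]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ei}{\mathcal{E}_{\mathrm{init}}}
\newcommand{\Es}{\mathcal{E}_{\mathrm{samp}}}
\newcommand{\ii}{\mathrm{i}}

\title[Gradient descent along mixing Markov chains]
{A Short Proof of the Corrected Error Bound for Gradient Descent in Hilbert
Spaces along Mixing Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the error bound of Roy and Saminger-Platz for gradient descent in a
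Hilbert space with steps of order $t^{-\theta}$ and samples from a stationary
$\phi$-mixing Markov chain. As printed, the bound is false in two places: the
exponent of the initial error is too large by a factor $2$, and for
$\theta<3/5$ the power of the condition number is too small. We prove the
corrected bound by completing one square and solving a scalar recursion, and we
show that both corrected exponents are optimal. For $\theta\ge 3/5$ we obtain
the sampling error bound exactly as printed, constant included.
\end{abstract}
\maketitle

\section{Introduction}
Consider a real Hilbert space $W$, quadratic losses $V_z:W\to\mathbb{R}$ whose
Hessians lie between $\kappa I$ and $\eta I$, and samples $(z_t)_{t\ge1}$ that
form a strictly stationary Markov chain. We want to know how fast the iterates
\begin{equation}\label{eq:sgd}
 w_{t+1}=w_t-\gamma_t\nabla V_{z_t}(w_t),\qquad
 \gamma_t=\frac1{\eta t^\theta},\qquad \theta\in\left(\tfrac12,1\right),
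\end{equation}
approach the minimizer $w^\star$ of the mean loss. Put $\alpha=\kappa/\eta$,
let $\sigma$ be a bound for $\|\nabla V_z(w^\star)\|$, and suppose that the
$\phi$-mixing coefficients satisfy $\phi_k\le Dr^k$. The main theorem of Roy
and Saminger-Platz \cite[Theorem 3.5]{RS} asserts that
$\|w_t-w^\star\|\le\Ei(t)+\Es(t)$, where
\begin{equation}\label{eq:printed1}
 \Ei(t)\le e^{\frac{2\alpha}{1-\theta}(1-t^{1-\theta})}\|w_1-w^\star\|
\end{equation}
and, with probability at least $1-\delta$,
\begin{equation}\label{eq:printed2}
 \Es^2(t)\le\frac{\sigma^2C_\theta}{\delta\eta^2}\,\alpha^{-p}\,t^{-\theta}
 \left(1+\frac{4Dr}{1-r}\right).
\end{equation}
Here and throughout,
\[
 p=\frac{\theta}{1-\theta},\qquad
 C_\theta=8+\frac2{2\theta-1}\left(\frac{\theta}{e(2-2^\theta)}\right)^{p}.
\]

This statement cannot be proved verbatim, because it has counterexamples in
$\mathbb{R}^2$. Under the same hypotheses we establish the following.
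\begin{itemize}
\item The bound \eqref{eq:printed1} holds with $\alpha$ in place of $2\alpha$,
and with no larger multiple of $\alpha$.
\item For $\theta\ge3/5$, the bound \eqref{eq:printed2} holds as printed. One
may even replace $C_\theta$ by $\max\{9,2/(1-\theta)\}$.
\item For $\theta<3/5$, the bound \eqref{eq:printed2} holds with $3/2$ in place
of $p$. It fails for every smaller exponent, whatever the constant.
Alternatively, $p$ and $C_\theta$ can be kept if the mixing factor is squared.
\end{itemize}

The argument of \cite{RS} follows the analysis of independent samples by Smale
and Yao \cite{SY}. It expands the error in products of random operators, treats
the diagonal and off-diagonal parts of a double sum separately, and quotes
estimates for weighted sums of products. Its off-diagonal step is not valid
(Remark~\ref{rem:gap}). We make no such expansion. We subtract from the error
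the sum of all the noise that is still to come, so that the noise cancels from
the update. Completing a square then gives the recursion
\[
 \Phi_{t+1}\le(1-\alpha t^{-\theta})\Phi_t+\tau t^{-2\theta}+\tau^2t^{-3\theta},
 \qquad \tau=1+4\sum_k\phi_k,
\]
for a scalar sequence whose last term is the normalized mean square sampling
error. The rest is elementary, and no estimate from \cite{RS} or \cite{SY} is
used.

The ingredients have a history. The closest work is that of Even
\cite[Theorem 3]{Even}, who builds on Mishchenko \emph{et al.} \cite{MKR} and
bounds the error for a constant step by tail sums of the gradients at the
optimum. Correcting a Lyapunov function by conditional expectations of future
noise is the perturbed Lyapunov method described by Kushner and Yin \cite{KY};
see \cite{YK} for a finite sample application. It is closely related to the
Poisson equation method of Benveniste \emph{et al.} \cite{BMP}. Inductions like
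our final one go back to Chung \cite{Chung}. Among other finite-time analyses
with Markov samples, Srikant and Ying \cite{SrY} treat linear stochastic
approximation, and Mitra \cite{Mitra} gives a short inductive proof for
temporal difference learning with a small constant step. More recently, Kar
\emph{et al.} \cite{Kar} and Sarkar \emph{et al.} \cite{SCA} treat steps
$a/(t+K_0)$, by the Poisson equation and by blocking respectively; see also the
survey \cite{CM}. In comparison, the argument below needs no time lag, no
blocks and no corrector for the random Hessian, and it applies from the first
step $\gamma_1=1/\eta$ on, however slowly the chain mixes.

Section~\ref{sec:mix} records the one mixing inequality that we need.
Section~\ref{sec:main} proves the main result, Theorem~\ref{thm:main}, using two
numerical inequalities from Appendix~\ref{app}. Section~\ref{sec:sharp} gives
the counterexamples. Sections~\ref{sec:beta} and~\ref{sec:poly} carry the result
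over to $\beta$-mixing and to polynomial decay.

\section{Mixing coefficients}\label{sec:mix}
Let $(z_t)_{t\ge1}$ be a strictly stationary Markov chain on
$(Z,\mathcal{B}(Z))$ with kernel $P$ and stationary law $\rho$, and let
$\F_t=\sigma(z_1,\dots,z_t)$.

\begin{definition}
For $k\ge1$, the coefficient $\phi_k$ is the supremum of
$|\mathbb{P}(z_{1+k}\in B\mid z_1\in B')-\rho(B)|$ over
$B,B'\in\mathcal{B}(Z)$ with $\rho(B')>0$. As in \cite{RS}, the
$\beta$-mixing coefficient is given by
\[
 \beta_k=\int_Zd_k\,d\rho,\qquad
 d_k(z)=\sup_{B\in\mathcal{B}(Z)}|P^k(z,B)-\rho(B)|.
\]
\end{definition}

If $Y:Z\to W$ is Bochner integrable with $\|Y\|\le1$ and $\int Y\,d\rho=0$, then
\begin{equation}\label{eq:mix}
 \bigl\|\E[Y(z_{t+k})\mid\F_t]\bigr\|\le2\min\{\phi_k,d_k(z_t)\}
 \qquad\text{almost surely.}
\end{equation}
Indeed, by the Markov property the conditional expectation is the integral of
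$Y$ against the signed measure $P^k(z_t,\cdot)-\rho$, whose total variation is
$2d_k(z_t)$. In the same way, its average over any non-null event in
$\sigma(z_t)$ has norm at most $2\phi_k$. Testing against a countable dense set
of directions in the separable span of $Y$ makes this an almost sure bound.

\subsection{Example}\label{ex:lap}
The following chain will be used only in Section~\ref{sec:sharp}. Let $N\ge2$
and $\omega=2\pi/N$, and let $Z\subset\mathbb{C}$ consist of the $N$th roots of
unity. From $z\ne1$ the chain moves to $e^{\ii\omega}z$. From $1$ it moves to
$e^{\ii\omega}$ with probability $1/N$, and otherwise it stays. The stationary
law gives mass $N/(2N-1)$ to $1$ and mass $1/(2N-1)$ to every other state, so
its mean is $m=(N-1)/(2N-1)\in(0,\frac12)$.

For every $z$ we have $P^N(z,\{1\})\ge(1-1/N)^N\ge\frac14$. Thus $P^N$ contracts
total variation distances by the factor $\frac34$, and
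$\phi_k\le(3/4)^{\lfloor k/N\rfloor}\le Dr^k$ with $D=\frac43$ and
$r=(3/4)^{1/N}$. Since $r/(1-r)\le N/\ln\frac43$,
\begin{equation}\label{eq:lap}
 1+\frac{4Dr}{1-r}\le20N.
\end{equation}
If an uncountable state space is wanted, attach an independent uniform label to
each sample; this changes none of the estimates.

\section{Gradient descent along a stationary Markov chain in Hilbert spaces}
\label{sec:main}
Let $\nabla V_z(w)=A(z)w+B(z)$, where $A(z)$ is a bounded self-adjoint operator
and $z\mapsto\nabla V_z(w)$ is Bochner integrable for each $w$. The hypotheses
are those of \cite{RS}.

\begin{assumption}\label{A1}
The minimizer $w^\star$ satisfies $\int_Z\nabla V_z(w^\star)\,d\rho(z)=0$, and
$\|\nabla V_z(w^\star)\|\le\sigma$ for all $z\in Z$.
\end{assumption}

\begin{assumption}\label{A2}
We have $\kappa I\le A(z)\le\eta I$ for all $z\in Z$, where $0<\kappa\le\eta$.
We write $\alpha=\kappa/\eta$.
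\end{assumption}

Put $g_t=t^{-\theta}$, $A_t=A(z_t)/\eta$ and
$Y_t=\nabla V_{z_t}(w^\star)/\sigma$, with $Y_t=0$ if $\sigma=0$. Then
$w_t-w^\star=x_t+\frac\sigma\eta u_t$, where $x_1=w_1-w^\star$, $u_1=0$ and
\[
 x_{t+1}=(I-g_tA_t)x_t,\qquad u_{t+1}=(I-g_tA_t)u_t-g_tY_t.
\]
The initial and sampling errors of \cite{RS} are $\Ei(t)=\|x_t\|$ and
$\Es(t)=\frac\sigma\eta\|u_t\|$. Since $\|I-g_tA_t\|\le1-\alpha g_t$ and
$\|Y_t\|\le1$, induction gives
\begin{equation}\label{eq:sure}
 \|u_t\|\le\ell_t:=\min\{1/\alpha,\,s_{t-1}\},\qquad
 s_k:=g_1+\dots+g_k,\quad s_0:=0.
\end{equation}

Fix the time $n$ at which the error is to be estimated, and put
$\tau=1+4\sum_{k=1}^{n-1}\phi_k$. For $1\le t\le n$ define
\[
 T_t=\sum_{k=t}^{n-1}g_kY_k,\qquad
 \Phi_t=\E\|u_t-T_t\|^2-\E\|T_t\|^2=\E\|u_t\|^2-2\,\E\langle u_t,T_t\rangle .
\]
Then $\Phi_1=0$ and $\Phi_n=\E\|u_n\|^2$. For $t<n$ let
$H_t=\E[T_{t+1}\mid\F_t]$ and $R_t=\E[T_t\mid\F_t]=g_tY_t+H_t$. The steps
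decrease, so \eqref{eq:mix} gives $\|H_t\|\le\frac12(\tau-1)g_{t+1}$ almost
surely. In particular,
\begin{equation}\label{eq:HR}
 2\,\E\|H_t\|\le(\tau-1)g_{t+1},\qquad \E\|R_t\|^2\le\tau^2g_t^2 .
\end{equation}
Mixing enters the proof only through \eqref{eq:HR}.

\begin{proposition}\label{prop:drift}
Under Assumptions \ref{A1} and \ref{A2},
\begin{align}
 \Phi_{t+1}&\le(1-\alpha g_t)\Phi_t+\tau g_t^2+\tau^2g_t^3
   &&(1\le t<n),\label{eq:drift}\\
 \Phi_t&\le\ell_t^2+\tau g_t\ell_t &&(1\le t\le n).\label{eq:crude}
\end{align}
\end{proposition}

\begin{proof}
Write $u=u_t$, $R=R_t$ and $M=g_tA_t$. All three are $\F_t$-measurable, and
$\alpha g_tI\le M\le g_tI$, so that $M^2\le M$. The noise cancels in the identity
\[
 u_{t+1}-T_{t+1}=(u-T_t)-Mu .
\]
Expanding, conditioning on $\F_t$ and completing the square, we get
\begin{align*}
 \E\|u_{t+1}-T_{t+1}\|^2-\E\|u-T_t\|^2
 &=\E\bigl[\|Mu\|^2-2\langle Mu,u-R\rangle\bigr]\\
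 &\le\E\bigl[2\langle Mu,R\rangle-\langle Mu,u\rangle\bigr]\\
 &=\E\bigl[\langle MR,R\rangle-\langle M(u-R),u-R\rangle\bigr]\\
 &\le\tau^2g_t^3-\alpha g_t\Phi_t .
\end{align*}
The last line uses \eqref{eq:HR} and $\E\|u-R\|^2=\Phi_t+\E\|R\|^2\ge\Phi_t$.
Adding
\[
 \E\|T_t\|^2-\E\|T_{t+1}\|^2
 =g_t^2\,\E\|Y_t\|^2+2g_t\,\E\langle Y_t,H_t\rangle\le\tau g_t^2
\]
proves \eqref{eq:drift}. For $t\ge2$ the vector $u_t$ is $\F_{t-1}$-measurable,
so $\Phi_t=\E\|u_t\|^2-2\,\E\langle u_t,H_{t-1}\rangle$. Hence \eqref{eq:crude}
follows from \eqref{eq:sure} and \eqref{eq:HR}; for $t=1$ it is trivial.
\end{proof}

It remains to solve these two scalar inequalities. Set
\[
 q=\max\left\{p,\frac32\right\},\qquad
 K_\theta=\max\left\{9,\frac2{1-\theta}\right\}.
\]
Thus $q=p$ exactly when $\theta\ge3/5$. The next estimate ignores the
contraction and will be used for small $t$.

\begin{proposition}\label{prop:early}
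For $1\le t\le n$ we have $\Phi_t\le12\,\tau\,t^{q(1-\theta)-\theta}$.
\end{proposition}

\begin{proof}
Let $\lambda=\max\{1,t^{3/5-\theta}\}$, so that
$\lambda^{5/2}=t^{q(1-\theta)-\theta}$. For $i\le t$ we have
$g_i\le\lambda i^{-3/5}$ and $s_i\le\frac52\lambda i^{2/5}$. For any
$0\le k<t$, \eqref{eq:crude} gives
\[
 \Phi_{k+1}\le s_k^2+\tau g_{k+1}s_k\le\sum_{i\le k}(2g_is_i+\tau g_i^2).
\]
This bound is nonnegative, so we may continue from it by \eqref{eq:drift} and
drop the factors $1-\alpha g_i$:
\[
 \Phi_t\le\tau\lambda^2\sum_{i<t}i^{-6/5}
 +\sum_{i\le k}5\lambda^2i^{-1/5}+\sum_{k<i<t}\tau^2\lambda^3i^{-9/5}.
\]
The ratio of the last two summands increases with $i$, so we can choose $k$ to
give every $i$ the smaller of the two. Then
\[
 \Phi_t\le6\tau\lambda^2
 +\int_0^\infty\min\{5\lambda^2x^{-1/5},\tau^2\lambda^3x^{-9/5}\}\,dx
 =6\tau\lambda^2+\tfrac{5\sqrt5}2\tau\lambda^{5/2}\le12\tau\lambda^{5/2}.
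 \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $(z_t)_{t\ge1}$ be a strictly stationary Markov chain, let
$\theta\in(\frac12,1)$, and let $w_t$ be given by \eqref{eq:sgd}. Under
Assumptions \ref{A1} and \ref{A2}, for every $n\ge1$ we have
$\|w_n-w^\star\|\le\Ei(n)+\Es(n)$, where
\begin{align}
 \Ei(n)&\le e^{\frac{\alpha}{1-\theta}(1-n^{1-\theta})}\|w_1-w^\star\|,
 \label{eq:init}\\
 \E\bigl[\Es^2(n)\bigr]&\le\frac{\sigma^2K_\theta}{\eta^2}\,\alpha^{-q}\,
 n^{-\theta}\Bigl(1+4\sum_{k=1}^{n-1}\phi_k\Bigr).\label{eq:ms}
\end{align}
In particular, if $\phi_k\le Dr^k$ with $D>0$ and $0<r<1$, then for every
$\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:prob}
 \Es^2(n)\le\frac{\sigma^2C_\theta}{\delta\eta^2}\,\alpha^{-q}\,n^{-\theta}
 \left(1+\frac{4Dr}{1-r}\right).
\end{equation}
\end{theorem}

\begin{proof}
We have $\|x_n\|\le e^{-\alpha s_{n-1}}\|x_1\|$ and
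$s_{n-1}\ge\int_1^nx^{-\theta}dx$, which gives \eqref{eq:init}.

Let $L=K_\theta\tau\alpha^{-q}$. We show by induction that $\Phi_t\le Lg_t$ for
$t\le n$; at $t=n$ this is \eqref{eq:ms}. The claim holds for $t=1$. Let
$t\ge2$, and put $y=\alpha t^{1-\theta}$ and $g=g_{t-1}$.

If $y^{-q}\ge\frac43$, then Proposition~\ref{prop:early} gives
\[
 \Phi_t\le9\tau y^{-q}t^{q(1-\theta)-\theta}=9\tau\alpha^{-q}g_t\le Lg_t .
\]
If $8\tau g_t\ge\alpha^{-1/2}$, then \eqref{eq:crude} gives
\[
 \Phi_t\le\alpha^{-2}+\tau g_t\alpha^{-1}\le9\tau\alpha^{-3/2}g_t\le Lg_t .
\]
In the remaining case $\tau g\le2\tau g_t\le\frac14\alpha^{-1/2}$. Moreover
$1/y\le(4/3)^{1/q}\le1+\frac1{3p}$, that is,
$1-\theta/y\ge\frac23(1-\theta)$. Since
$\alpha L\ge2\tau\alpha^{-1/2}/(1-\theta)$ and
$\tau+\tau^2g\le\frac54\tau\alpha^{-1/2}$, we conclude that
\begin{equation}\label{eq:cond}
 \tau+\tau^2g\le\alpha L(1-\theta/y).
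\end{equation}
Now \eqref{eq:drift}, the induction hypothesis and Lemma~\ref{lem:step} give
\begin{equation}\label{eq:step}
 \Phi_t\le(1-\alpha g)Lg+\alpha L(1-\theta/y)g^2
 =L\bigl(g-\theta t^{\theta-1}g^2\bigr)\le Lg_t .
\end{equation}
This completes the induction. Finally, \eqref{eq:prob} follows from
\eqref{eq:ms} by Markov's inequality, because $\sum_k\phi_k\le Dr/(1-r)$ and
$K_\theta\le C_\theta$ (Lemma~\ref{lem:const}).
\end{proof}

For $\theta<3/5$ one can instead keep the exponent $p$ and square the mixing
factor. For independent samples, where $\tau=1$, this costs nothing.

\begin{proposition}\label{prop:square}
In the setting of Theorem~\ref{thm:main}, if $\theta<3/5$ then
\[
 \E\bigl[\Es^2(n)\bigr]\le\frac{\sigma^2C_\theta}{\eta^2}\,\alpha^{-p}\,
 n^{-\theta}\Bigl(1+4\sum_{k=1}^{n-1}\phi_k\Bigr)^2 .
\]
\end{proposition}

\begin{proof}
Here $1<p<\frac32$. Write $C=C_\theta$ and repeat the induction with
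$L=C\tau^2\alpha^{-p}$, so that $Lg_t=C\tau^2y^{-p}$. If $\theta/y\le1-2/C$,
then $\alpha L(1-\theta/y)\ge2\tau^2$, so \eqref{eq:cond} and \eqref{eq:step}
hold. Otherwise, Bernoulli's inequality gives
$Cy^{-p}\ge C(1+1/p)^p(1-2/C)^p\ge2(C-3)$. In that case \eqref{eq:drift} and
Lemma~\ref{lem:const} give
\[
 \Phi_t\le\tau^2\sum_{i\ge1}(g_i^2+g_i^3)
 \le\tau^2\Bigl(4+\frac1{2\theta-1}\Bigr)\le2(C-3)\tau^2\le Lg_t.\qedhere
\]
\end{proof}

\section{Necessity of the two corrections}\label{sec:sharp}
In each example below, one of the two printed bounds equals zero. The examples
therefore refute the printed statement however the error is split in two.

\begin{proposition}
The bound \eqref{eq:init} fails if $\alpha$ is replaced by $c\alpha$ with $c>1$.
\end{proposition}

\begin{proof}
Take $W=\mathbb{R}^2$, $A(z)=\operatorname{diag}(\alpha,1)$ with $\alpha<1$,
$B(z)=0$ and $w_1=(1,0)$. Then $\sigma=0$ and $w^\star=0$. Since
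$\sum k^{-2\theta}<\infty$,
\[
 \ln\|w_n\|=\sum_{k<n}\ln(1-\alpha k^{-\theta})
 =-\frac{\alpha}{1-\theta}\,n^{1-\theta}+O(1)\qquad(n\to\infty).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:rotate}
Let $\theta\in(\frac12,1)$ and $\alpha\in(0,1)$. There are a chain with
$\phi_k\le Dr^k$, losses on $\mathbb{R}^2$ satisfying Assumptions \ref{A1} and
\ref{A2}, and a time $n$ such that, starting from $w_1=w^\star$, almost surely
\[
 \|w_n-w^\star\|^2\ge10^{-6}\,\frac{\sigma^2}{\eta^2}\,\alpha^{-3/2}\,
 n^{-\theta}\left(1+\frac{4Dr}{1-r}\right).
\]
Hence the exponent of $1/\alpha$ in \eqref{eq:prob} cannot be less than
$\frac32$, whatever constant depending on $\theta$ and $\delta$ is used. In
particular, \eqref{eq:printed2} is false for every $\theta\in(\frac12,\frac35)$.
\end{proposition}

\begin{proof}
We let the flat direction of the loss turn slowly enough for the iterate to
follow it, while the noise pushes outward along it. Choose $n$ with
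$\prod_{k<n}(1-\alpha g_k)\le\frac12$. Take the chain of Section~\ref{ex:lap}
with $N=\lceil10\pi n^\theta/\sqrt\alpha\rceil$, so that
$\omega\le\sqrt\alpha\,g_t/5$ for $t\le n$. On $W=\mathbb{C}=\mathbb{R}^2$ put
\[
 V_z(w)=\tfrac\alpha2\langle w,z\rangle^2+\tfrac12\langle w,\ii z\rangle^2
 -\langle w,z-m\rangle .
\]
The assumptions hold with $\kappa=\alpha$, $\eta=1$, $w^\star=0$ and $\sigma=2$.
Starting from $w_1=0$, we have $\|w_t\|\le2/\alpha$ by \eqref{eq:sure}.

Let $t<n$, and let $(a_t,b_t)$ and $(a_t',b_t')$ be the coordinates of $w_t$ and
$w_{t+1}$ in the frame $(z_t,\ii z_t)$. Since $|m|\le\frac12$, the update gives
\[
 a_t'\ge(1-\alpha g_t)a_t+\tfrac12g_t,\qquad
 |b_t'|\le(1-g_t)|b_t|+\tfrac12g_t .
\]
The frame then turns by $0$ or $\omega$, and $|a_t'|\le2/\alpha$. Therefore
\[
 |b_{t+1}|\le|b_t'|+\frac{2\omega}\alpha
 \le(1-g_t)|b_t|+\frac{9g_t}{10\sqrt\alpha}.
\]
By induction, $|b_t|$ and $|b_t'|$ are at most $9/(10\sqrt\alpha)$. It follows
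that
\[
 a_{t+1}\ge a_t'-\tfrac12\omega^2|a_t'|-\omega|b_t'|
 \ge(1-\alpha g_t)a_t+\left(\tfrac12-\tfrac1{25}-\tfrac9{50}\right)g_t
 \ge(1-\alpha g_t)a_t+\tfrac14g_t .
\]
Thus
$\|w_n\|\ge a_n\ge\frac1{4\alpha}\bigl(1-\prod_{k<n}(1-\alpha g_k)\bigr)
\ge\frac1{8\alpha}$. On the other hand, $N\le33n^\theta/\sqrt\alpha$, so
\eqref{eq:lap} gives
\[
 \sigma^2\alpha^{-3/2}n^{-\theta}\left(1+\frac{4Dr}{1-r}\right)
 \le2640\,\alpha^{-2}\le10^6\|w_n\|^2 .
\]
The last two assertions follow by letting $\alpha\to0$.
\end{proof}

\begin{remark}\label{rem:gap}
The factor $2$ in \eqref{eq:printed1} comes from the product estimate quoted as
\cite[Lemma A.1]{RS}. The exponent in \eqref{eq:printed2} comes from a step in
the proof of \cite[Theorem 3.5]{RS} that bounds $\langle XY_i,X'Y_j\rangle$ by
$cc'\langle Y_i,Y_j\rangle$ for random operators with $\|X\|\le c$ and
$\|X'\|\le c'$. Norm bounds do not imply this, since such operators need not
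preserve orthogonality.
\end{remark}

\section{\texorpdfstring{$\beta$}{Beta}-mixing chains}\label{sec:beta}
The same proof gives a corrected form of \cite[Theorem 4.2]{RS}. We require
$D\ge\frac12$, which can always be arranged by enlarging $D$.

\begin{theorem}
The bounds \eqref{eq:init} and \eqref{eq:prob} remain true if the hypothesis
$\phi_k\le Dr^k$ is replaced by $\beta_k\le Dr^k$ with $D\ge\frac12$.
\end{theorem}

\begin{proof}
It suffices to check \eqref{eq:HR} with $\tau=1+4S$, where $S=Dr/(1-r)$. Let
$\Delta=\sum_{k\ge1}d_k(z_t)$. By \eqref{eq:mix}, $\|H_t\|\le2g_{t+1}\Delta$ and
$\|R_t\|\le g_t(1+2\Delta)$. We have $\E\Delta\le S$. Since
$d_jd_k\le d_{\max\{j,k\}}$, we also have
\[
 \E\Delta^2\le\sum_{k\ge1}(2k-1)Dr^k=S+\frac{2S^2}D\le S+4S^2 .
\]
Hence $\E(1+2\Delta)^2\le1+8S+16S^2=\tau^2$.
\end{proof}

\section{Rates under polynomial decay of the mixing coefficients}\label{sec:poly}
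Since \eqref{eq:ms} assumes no particular decay, it also yields the rates stated
in \cite[Theorem 5.1]{RS}.

\begin{theorem}
In the setting of Theorem~\ref{thm:main}, suppose that $\phi_j\le bj^{-k}$ with
$b,k>0$. Then, in root mean square and hence at any fixed confidence level,
\[
 \|w_n-w^\star\|=
 \begin{cases}
 O\bigl(n^{(1-k-\theta)/2}\bigr),&0<k<1,\\
 O\bigl(n^{-\theta/2}(\log n)^{1/2}\bigr),&k=1,\\
 O\bigl(n^{-\theta/2}\bigr),&k>1.
 \end{cases}
\]
\end{theorem}

\begin{proof}
The sum in \eqref{eq:ms} is $O(n^{1-k})$, $O(\log n)$ or $O(1)$ respectively,
and the bound \eqref{eq:init} decays faster than every power of $n$.
\end{proof}

\section{Conclusion}
Subtracting the future noise reduces gradient descent along a mixing chain to
the scalar recursion \eqref{eq:drift}. The term $\tau g_t^2$ there is the
variance of the dependent noise. The term $\tau^2g_t^3$ accounts for the
interaction of that noise with the Hessians. It leaves the rate $t^{-\theta/2}$
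unchanged, but for slowly mixing chains it raises the exponent of the condition
number from $\theta/(1-\theta)$ to $\max\{\theta/(1-\theta),3/2\}$, and
Proposition~\ref{prop:rotate} shows that this loss really occurs.

\appendix
\section{Two numerical inequalities}\label{app}

\begin{lemma}\label{lem:step}
For $\theta\in(\frac12,1)$ and $t\ge2$ we have
$g_{t-1}-g_t\le\theta t^{\theta-1}g_{t-1}^2$.
\end{lemma}

\begin{proof}
By concavity, $t^\theta-(t-1)^\theta\le\theta(t-1)^{\theta-1}$. Multiplying by
$g_{t-1}g_t$ gives
$g_{t-1}-g_t\le\theta g_{t-1}^2(t-1)^{2\theta-1}t^{-\theta}$, and
$(t-1)^{2\theta-1}\le t^{2\theta-1}$.
\end{proof}

The second lemma serves only to compare our constants with the printed one.

\begin{lemma}\label{lem:const}
For $\theta\in(\frac12,1)$ we have $C_\theta\ge8+\frac1{4\theta-2}$ and
$C_\theta\ge K_\theta$.
\end{lemma}

\begin{proof}
Write $C_\theta=8+2G/(2\theta-1)\ge8+2G$. Since $2-2^\theta\le(1-\theta)\ln4$,
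\[
 G\ge\Bigl(\frac p{e\ln4}\Bigr)^p=\max_{x>0}x^p4^{-x}.
\]
Taking $x=1$ gives the first claim, and hence $C_\theta\ge9$ for
$\theta\le\frac34$. For $\theta\ge\frac34$ we have $p\ge3$, so $x=2$ gives
$G\ge\frac12$ and again $C_\theta\ge9$. Taking $x=e$ gives
$G\ge e^{p-4}\ge p-3$, so $C_\theta\ge2(p+1)=2/(1-\theta)$.
\end{proof}

\end{document}
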